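# Re-optimization with One Factorization for Exchangeable Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a change in a linear program with $n$ variables can be absorbed from a stored approximate $\mu$-center without loss of centrality. The short-step bound of Gondzio and Grothey admits relative perturbations of Euclidean norm $O(n^{-1/2})$, and the local theory of Newton's method admits a constant Euclidean norm. We go beyond this under a distributional assumption: the old and new data consist of components that can be exchanged one by one without altering their joint law. The matrix, right-hand side and costs may all change. We define a computable measure $\lambda$ which, for changes of individual costs, is essentially the *maximum* norm of the relative residual. Outside an event of probability $\delta$, whenever $\lambda\le 10^{-4}/\log(1/\delta)$, the new problem is strictly feasible and its short-step neighborhood is reached with one factorization and $n^{o(1)}$ back-solves. If also $\lambda=O(1/\sqrt{\log n})$, then $O(\log n)$ back-solves suffice. The underlying bound on the motion of the center fails without exchangeability. We also treat large perturbations in strictly feasible Gaussian families.

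**Key words.** interior point methods, warm start, centrality correctors, concentration of measure

**AMS subject classifications.** 90C51, 90C31, 60E15

## 1. Introduction

Linear programs often arrive in families. The scenarios of a stochastic model and the successive instances of a planning problem share one structure, yet nearly every cost or demand may differ between two of them. An interior point method can exploit the resemblance by saving a well-centered point of one problem and repairing it for the next.

Yıldırım and Wright [16] bounded the perturbations that one corrective step can absorb in terms of condition numbers. Gondzio and Grothey [7] replaced these by computable residuals, measured relative to the stored primal variables and dual slacks. Later work modified the stored point to prevent blocking [8], or built a new point from the old optimum [2, 15]. Self-concordance [13] gives fast convergence whenever the change is bounded by a small constant in the local Euclidean norm. Harish [9] gives a recent warm-start analysis of this kind.

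A Euclidean bound is restrictive when all the data change, since a typical entry may then move by only $O(n^{-1/2})$ in relative terms. The obstacle is real. Many small changes can add up and move one coordinate of the center by a factor of order $\sqrt n$, even when they have independent random signs (Section 4).

We show that this accumulation disappears when the old and new problems are *exchangeable*, as are two independent samples of a model with independent entries. The table compares guarantees for changes of individual costs. The radius is the order of the admissible maximum norm of the relative residual, and the failure probability is a fixed constant.

| Result | Perturbations | Radius | Solves | Final neighborhood |
|---|---|---|---|---|
| [7], short step | all | $1/n$ | 1 | narrow, enlarged |
| [7], long step, a priori bound | all | $1/\sqrt n$ | 1 | wide, enlarged |
| Local Newton theory | all | $1/\sqrt n$ | 1 | narrow, unchanged |
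| Theorem 3.7 | exchangeable | $1/\sqrt{\log n}$ | $O(\log n)$ | narrow, unchanged |
| Theorem 3.7 | exchangeable | $1$ | $n^{o(1)}$ | narrow, unchanged |

Theorem 3.7 involves no condition number. The matrix may be deterministic, and the distribution need not be known. Unlike the long-step result of [7], the theorem requires a narrowly centered stored point. It concerns absorption at a fixed barrier parameter, and does not accelerate later reductions of that parameter.

Several of our tools are borrowed. The fixed-point equation of Section 3.1 and its basic iteration appear in Jiang, Kyng and Zöcklein [11]. They recenter after a long step using a dense inverse and $\widetilde O(n^2)$ further operations. We count back-solves with a possibly sparse factor, and claim no improvement of their bound for dense problems. Reusing a factorization with clipped targets is the idea of Gondzio's centrality correctors [6], and splitting methods also recenter with a fixed matrix [12]. Cohen, Lee and Song [3] exploit the small maximum norm of a step drawn at random *after* the current point is fixed. In our setting the stored point depends on the old data, and hence on the perturbation. The contribution of this paper is the componentwise comparison of the two centers in Sections 3.2–3.4.

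Section 2 introduces the model and the measure. Section 3 proves the absorption theorem, and Section 4 examines its limits. Section 5 deals with large perturbations, and Section 6 concludes.

## 2. Preliminaries

The data $\mathcal D=(A,b,c)$, with $A\in\mathbb R^{m\times n}$, define the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
We call $\mathcal D$ *regular* if $A$ has full row rank and some feasible point has $x,s>0$. A deterministic $\mu>0$ is fixed throughout. Regular data have a unique *center*, the strictly feasible point with $xs=\mu\mathbf 1$.

Products, quotients and scalar functions of vectors act componentwise, and $X=\operatorname{diag}(x)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The neighborhood $N_2(\theta)$ consists of the strictly feasible points with $\|xs-\mu\mathbf 1\|\le\theta\mu$. Replacing $\mu$ by $x^Ts/n$ changes $\theta$ to at most $\theta/(1-\theta)$.

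### 2.1. Known Bounds for One Step

For $x,s>0$ and $A$ of full row rank, put $\xi_b=b-Ax$ and $\xi_c=c-A^Ty-s$. The relative residuals of [7] are
$$\tilde\xi_b=X^{-1}A^T(AA^T)^{-1}\xi_b,\qquad \tilde\xi_c=\xi_c/s,\qquad \tilde\xi=(\tilde\xi_b,\tilde\xi_c).$$
For $n\ge10^4$, Lemmas 3.3 and 3.6 of [7] absorb a dual residual with $\|\tilde\xi_c\|\le0.077/\sqrt n$, or a primal residual with $\|\tilde\xi_b\|\le0.043/\sqrt n$. The step leads from $N_2(0.25)$ to $N_2(0.5)$. Their long-step lemmas admit maximum norm of order $1/\|Q\|_\infty$, where $Q$ is an oblique projection with the a priori bound $\|Q\|_\infty=O(\sqrt n)$.

Feasibility alone is easy to restore when $\|\tilde\xi\|_\infty<1$: multiply $x$ by $\mathbf 1+\tilde\xi_b$ and $s$ by $\mathbf 1+\tilde\xi_c$. This transfers the perturbation to the complementarity products, where it accumulates over successive problems. The difficulty is to restore centrality too.

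We call $(x,y,s)$ a *$\theta$-approximate center* of $\mathcal D$ if $A$ has full row rank and
$$x,s>0,\qquad \|xs-\mu\mathbf 1\|\le\theta\mu,\qquad \|\tilde\xi\|\le\theta .$$
This includes all points of $N_2(\theta)$, and leaves room for an arbitrary residual of constant Euclidean size.

### 2.2. Re-optimization Model

Write the two problems as sums of components:
$$\mathcal D^{\rm old}=\sum_{i=1}^N\mathcal D_i^0,\qquad \mathcal D^{\rm new}=\sum_{i=1}^N\mathcal D_i^1,\qquad (E_i,f_i,h_i)=\mathcal D_i^1-\mathcal D_i^0 .$$
They are *exchangeable* if interchanging $\mathcal D_i^0$ and $\mathcal D_i^1$, for any single $i$, preserves the joint law of all the components.

This holds for two independent samples of a model with independent components. It also holds for consecutive problems whose components follow independent stationary reversible Markov chains. A deterministic part of the data is a component with $\mathcal D_i^0=\mathcal D_i^1$. Infeasible problems may have positive probability.

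For $A$ of full row rank, $x>0$ and any $y$, let $H=AX^2A^T$ and
$$\rho_i=\begin{pmatrix}X(h_i-E_i^Ty)/\mu\\ H^{-1/2}(f_i-E_ix)\end{pmatrix},\qquad G_i=H^{-1/2}E_iX,\qquad \Gamma_i=\begin{pmatrix}0&G_i^T\\G_i&0\end{pmatrix}.$$
Our measure of the perturbation is
$$\lambda(A,x,y)=\Big\|\sum_i\big(\rho_i\rho_i^T+\Gamma_i^2\big)\Big\|^{1/2}.\tag{2.1}$$
It is computed from the stored point and the observed differences. It does not change when any triple $(E_i,f_i,h_i)$ is negated. Three cases follow directly from (2.1).

- If each cost is a component, then $\lambda=\|X(c^{\rm new}-c^{\rm old})/\mu\|_\infty$. At a point of the old $N_2(\theta)$ this is at most $(1+\theta)\|\tilde\xi_c\|_\infty$, the residual being taken in the new problem.
- If $b$ changes by $Ag$, with one component for each $g_j$, then $\lambda\le\|g/x\|_\infty$. This covers shifts of variable bounds and of inequality right-hand sides.
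- If $A$ changes by $E$, with one component for each column, then $\lambda^2\le\|XE^Ty/\mu\|_\infty^2+2\|H^{-1/2}EX\|^2$.

## 3. Absorbing Exchangeable Perturbations

We first reduce absorption to a componentwise bound on the new center. We then study changes of single components, and finally change all components together.

### 3.1. Restoring Feasibility and Centrality

Fix data with $A$ of full row rank, and a point with $x,s>0$. Put
$$v=\sqrt{xs/\mu},\qquad \hat x=x/v,\qquad \hat s=s/v,$$
so that $\hat x\hat s=\mu\mathbf 1$. Let $P$ be the orthogonal projection onto the null space of $A\hat X$. The matrix $U=I-2P$ is orthogonal. Every pair of vectors has a unique representation
$$\bar x=\hat x(\mathbf 1+t+z),\qquad \bar s=\hat s(\mathbf 1+t-z).\tag{3.1}$$
It satisfies the primal and dual equations, for some $\bar y$, exactly when
$$(I-P)(\mathbf 1+t+z-v-v\tilde\xi_b)=0,\qquad P(\mathbf 1+t-z-v-v\tilde\xi_c)=0 .$$
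These conditions lie in complementary subspaces. They are therefore equivalent to their difference,
$$z=d-Ut,\qquad d=U(v-\mathbf 1)+(I-P)(v\tilde\xi_b)-P(v\tilde\xi_c).\tag{3.2}$$
The pair (3.1) is positive with products $\mu$ exactly when $t=\phi(z):=\sqrt{1+z^2}-1$. So centers correspond to solutions of $z=d-U\phi(z)$, as in [11].

For a given $t$, the point defined by (3.1)–(3.2) is obtained from the Newton system
$$A\Delta x=\xi_b,\qquad A^T\Delta y+\Delta s=\xi_c,\qquad s\Delta x+x\Delta s=2\mu v(\mathbf 1+t-v).\tag{3.3}$$
Its matrix does not depend on $t$. The choice $t=0$ gives Darvay's direction [5].

If $\|xs-\mu\mathbf 1\|\le\theta\mu$ with $\theta\le1/4$, then $0.866\le v_j\le1.12$ and $\|v-\mathbf 1\|\le0.54\theta$. Hence
$$\|d\|\le0.54\,\theta+1.12\,\|\tilde\xi\|.\tag{3.4}$$

**Lemma 3.1.** *Let $\|d\|<1$. The step with $t=0$ ends in $N_2(\|d\|^2)$. The data are regular, and their center $(x^*,y^*,s^*)$ satisfies*
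$$\max\big\{\|x^*/\hat x-\mathbf 1\|,\ \|s^*/\hat s-\mathbf 1\|,\ \|\log(x^*/\hat x)\|_\infty\big\}\le\frac{\|d\|}{1-\|d\|}.$$

*Proof.* For $t=0$ the new pair is positive, with products $\mu(\mathbf 1-d^2)$. This proves the first claim and regularity.

Put $a=-\log(1-\|d\|)$. Since $\phi(\tau)/\tau$ increases for $\tau>0$, we have $\|\phi(z)\|\le\phi(\|z\|)$. Also $\|d\|+\phi(\sinh a)=\sinh a$. By Brouwer's theorem, $z\mapsto d-U\phi(z)$ has a fixed point with $\|z\|\le\sinh a$. At this point $\|\phi(z)\pm z\|\le e^a-1$, which gives the first two bounds. The third follows from them, because $s^*/\hat s=\hat x/x^*$. □

In particular, for $\theta=1/4$ one step absorbs *any* residual with $\|\tilde\xi\|\le0.3$ and returns to $N_2(1/4)$. This removes the factor $\sqrt n$ from the short-step lemmas of [7], but it is only a form of the classical local theory. To go further we use the following procedure.

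> **Correct$(r,k)$**
>
> **Initialize:** factorize the matrix of (3.3) and set $t:=0$.
>
> **Repeat $k$ times:**
> 1. solve (3.3);
> 2. set $z:=(s\Delta x-x\Delta s)/(2\mu v)$;
> 3. set $t:=\min\{\phi(z),\cosh r-1\}$ componentwise.
>
> **Return** $(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$, using the last solve.

**Lemma 3.2.** *Suppose the data are regular, $\|\log(x^*/\hat x)\|_\infty\le r$, and $k\ge1$ satisfies*
$$\theta_k:=4\sqrt n\,e^{2r}(\tanh r)^{k+1}<1 .$$
*Then* Correct$(r,k)$ *returns a point of $N_2(\theta_k)$.*

*Proof.* Let $(t^*,z^*)$ represent the center. Then $0\le t_j^*\le\cosh r-1$, so $t^*$ is fixed by the update. The function $\min\{\phi,\cosh r-1\}$ has Lipschitz constant $\tanh r$, and $U$ is orthogonal. The vector $t$ used in the last solve therefore satisfies
$$\|t-t^*\|\le(\tanh r)^{k-1}\sqrt n\,(\cosh r-1)\le\sqrt n\,e^r(\tanh r)^{k+1}.$$
By (3.1)–(3.2),
$$(\bar x-x^*)/\hat x=2P(t-t^*),\qquad(\bar s-s^*)/\hat s=2(I-P)(t-t^*).$$
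Thus $\alpha=\bar x/x^*-\mathbf 1$ and $\alpha'=\bar s/s^*-\mathbf 1$ obey $\|(\alpha,\alpha')\|\le2e^r\|t-t^*\|\le\theta_k/2$. The output is strictly feasible, and
$$\|\bar x\bar s/\mu-\mathbf 1\|=\|\alpha+\alpha'+\alpha\alpha'\|\le\theta_k/\sqrt2+\theta_k^2/8\le\theta_k.\qquad\square$$

Since $\tanh r\le\exp(-2e^{-2r})$, any prescribed proximity $\theta'\in(0,1)$ is attained with
$$k=\Big\lceil e^{2r}\Big(r+\tfrac12\log\frac{4\sqrt n}{\theta'}\Big)\Big\rceil .\tag{3.5}$$

### 3.2. Changing One Component

To compare values of $\lambda$ at different points, we give it a variational form. For $\zeta=(\Delta x,\Delta y)$ and $\zeta'=(\Delta x',\Delta y')$, define
$$\begin{aligned}
\|\zeta\|_{A,x}&=\|(X^{-1}\Delta x,\ XA^T\Delta y/\mu)\|,\\
\ell_i(\zeta)&=\big[(h_i-E_i^Ty)^T\Delta x+(f_i-E_ix)^T\Delta y\big]/\mu,\\
B_i(\zeta,\zeta')&=\big[\Delta y^TE_i\Delta x'+\Delta y'^TE_i\Delta x\big]/\mu .
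\end{aligned}$$
Introduce *scaled coordinates* $(u,w)$ by $\Delta x=Xu$ and $\Delta y=\mu H^{-1/2}w$. In them the norm is Euclidean, $\ell_i$ is represented by $\rho_i$, and $B_i$ by $\Gamma_i$. Since $\lambda$ is the norm of the matrix $[\rho_1,\dots,\rho_N,\Gamma_1,\dots,\Gamma_N]$, it is the least constant such that
$$\sum_i\big[a_i\ell_i(\zeta)+B_i(\zeta,\zeta_i)\big]\le\lambda\,\|\zeta\|_{A,x}\Big(\sum_i\big(a_i^2+\|\zeta_i\|_{A,x}^2\big)\Big)^{1/2}\tag{3.6}$$
for all scalars $a_i$ and vectors $\zeta,\zeta_i$. Moving $(x,y)$ by $\omega$ leaves $B_i$ unchanged and replaces $\ell_i(\zeta)$ by $\ell_i(\zeta)-B_i(\zeta,\omega)$.

**Lemma 3.3.** *Let $\|\cdot\|_{A,x}\le\kappa\|\cdot\|_{A',x'}$ with $\kappa\ge1$, and let $\omega=(x'-x,y'-y)$. Then*
$$\lambda(A',x',y')\le\kappa\big(\kappa+\|\omega\|_{A,x}\big)\,\lambda(A,x,y).$$
*If $(x,y,s)$ is a $\theta$-approximate center with $\theta\le1/4$, then the data are regular and*
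$$\|\log(x^*/\hat x)\|_\infty\le3\theta,\qquad\lambda(A,x^*,y^*)\le8\lambda(A,x,y).$$

*Proof.* At the primed point the left side of (3.6) equals $\sum_i[a_i\ell_i(\zeta)+B_i(\zeta,\zeta_i-a_i\omega)]$. Applying (3.6) at the unprimed point and the triangle inequality proves the first claim.

For the second, (3.4) gives $\|d\|\le1.66\theta$. The bound of Lemma 3.1 is then at most $2.84\theta\le0.71$. Combining it with the bounds on $v$, we obtain
$$\tfrac12\le x_j^*/x_j\le2,\qquad\|x^*/x-\mathbf 1\|\le1,\qquad\|s^*/s-\mathbf 1\|\le1 .$$
Moreover, $XA^T(y^*-y)/\mu=v^2(\tilde\xi_c+\mathbf 1-s^*/s)$ has norm at most $25/16$. So the first claim applies with $\kappa=2$ and $\|\omega\|_{A,x}\le2$. □

The next lemma bounds sums over all $N$ single changes, with constants that depend on neither $n$ nor $N$.

**Lemma 3.4.** *Let $\mathcal D$ be regular with center $(x,y,s)$, and let $0<\lambda=\lambda(A,x,y)\le1/30$. Then every $\mathcal D+(E_k,f_k,h_k)$ is regular. Denote its center by $(x^{(k)},y^{(k)},s^{(k)})$, and put $\lambda_k=\lambda(A+E_k,x^{(k)},y^{(k)})$. Then*

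1. $\sum_k\log^2(x_j^{(k)}/x_j)\le16\lambda^2$ *for every $j$;*
2. $1/\lambda_k\ge1/\lambda-13$ *for every $k$;*
3. $\sum_k(1/\lambda_k-1/\lambda)_+^2\le26^2$.

*Proof.* We work in the scaled coordinates at $(A,x)$. The matrix $V=XA^TH^{-1/2}$ has orthonormal columns, and $\|G_k\|\le\lambda<1$. Hence $H^{-1/2}(A+E_k)X=V^T+G_k$ has full row rank.

We seek the new center in the form
$$x^{(k)}=x(\mathbf 1+u_k),\qquad y^{(k)}=y+\mu H^{-1/2}w_k,\qquad s^{(k)}=s/(\mathbf 1+u_k).$$
With $\omega_k=(u_k,w_k)$, the dual and primal equations become
$$J\omega_k=\rho_k-\Gamma_k\omega_k-\begin{pmatrix}u_k^2/(\mathbf 1+u_k)\\0\end{pmatrix},\qquad J=\begin{pmatrix}-I&V\\V^T&0\end{pmatrix}.\tag{3.7}$$
The eigenvalues of $J$ lie in $\{-1,(-1\pm\sqrt5)/2\}$, so $\|J^{-1}\|\le2$. On the ball $\|\omega_k\|\le3\lambda$, the right side of (3.7) has norm at most $\lambda+3\lambda^2+10\lambda^2\le3\lambda/2$. Brouwer's theorem gives a solution in this ball. Since $\|u_k\|_\infty\le0.1$, regularity follows.

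Next we bound the spectral norm of $\Omega=[\omega_1,\dots,\omega_N]$, taking the three terms on the right of (3.7) in turn. The matrix with columns $\rho_k$ has norm at most $\lambda$. For a unit vector $\zeta$,
$$\sum_k(\zeta^T\Gamma_k\omega_k)^2\le9\lambda^2\sum_k\|\Gamma_k\zeta\|^2\le9\lambda^4 .$$
For the last term we use the standard row-and-column estimate for Hadamard products [10]. Let $u_{jk}$ be the $j$th entry of $u_k$, and let $\|a\|=1$. By Cauchy–Schwarz,
$$\sum_j\Big(\sum_k\frac{a_ku_{jk}^2}{1+u_{jk}}\Big)^2\le\sum_j\Big(\sum_ku_{jk}^2\Big)\Big(\sum_k\frac{a_k^2u_{jk}^2}{(1+u_{jk})^2}\Big)\le\frac{\|\Omega\|^2}{81}.$$
Thus $\|\Omega\|\le2(\lambda+3\lambda^2+\|\Omega\|/9)$, and so $\|\Omega\|\le3\lambda$. In particular $\sum_ku_{jk}^2\le9\lambda^2$ for each $j$. Since $|\log(1+u_{jk})|\le|u_{jk}|/0.9$, claim 1 follows.

For $\zeta=(u,w)$, the norms at the old center and at the $k$th new center are
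$$\|\zeta\|=\|(u,Vw)\|,\qquad\|\zeta\|_k=\big\|\big(u/(\mathbf 1+u_k),\ (\mathbf 1+u_k)(Vw+G_k^Tw)\big)\big\| .$$
Their absolute difference $\eta_k(\zeta)$ is at most $\|(u_ku,\ u_k(Vw))\|/0.9+1.1\|G_k^Tw\|$. The bound on the rows of $\Omega$ and (2.1) now give
$$\Big(\sum_k\eta_k(\zeta)^2\Big)^{1/2}\le\Big(\frac{3\lambda}{0.9}+1.1\lambda\Big)\|\zeta\|\le5\lambda\|\zeta\|.\tag{3.8}$$
Lemma 3.3, with $\kappa=1/(1-5\lambda)$, yields $\lambda_k\le\kappa^2(1+3\lambda)\lambda\le\lambda/(1-13\lambda)$. This is claim 2.

For claim 3, choose $\zeta,a_i,\zeta_i$ attaining equality in (3.6), with both norms on the right equal to one. At the $k$th new center the left side becomes $\lambda-\tau_k$, where
$$\tau_k=\omega_k^T\sum_ia_i\Gamma_i\zeta,\qquad\|\tau\|\le\|\Omega\|\lambda\le3\lambda^2 .$$
Put $\eta_k'=(\sum_i\eta_k(\zeta_i)^2)^{1/2}$. Inequality (3.6) at that center gives
$$\lambda-\tau_k\le\lambda_k(1+\eta_k(\zeta))(1+\eta_k').$$
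Let $\gamma_k=|\tau_k|/\lambda+\eta_k(\zeta)+\eta_k'$. By (3.8), $\|\gamma\|\le13\lambda<1/2$. Therefore $\lambda_k\ge\lambda(1-\gamma_k)$, and $1/\lambda_k-1/\lambda\le2\gamma_k/\lambda$. Summing squares proves the claim. □

### 3.3. Changing All Components

The mixtures of old and new components form a cube $\{0,1\}^N$. Lemma 3.4 gives information only at vertices where $\lambda$ is small. The other vertices may make up far more than a fraction $1/n$ of the cube, so they cannot be discarded separately for each coordinate of the center. We shall treat all coordinates at once.

In this subsection $\epsilon$ is uniform on the cube and $\bar\epsilon=\mathbf 1-\epsilon$. For a function $F$, we write $F^k$ for its value after bit $k$ is flipped. We use the logarithmic Sobolev inequality of Gross [1, Theorem 5.1]:
$$\operatorname{Ent}(F^2)\le\tfrac12\,\mathbb E\sum_k(F-F^k)^2,\qquad\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ.\tag{3.9}$$
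The following consequence is the usual Herbst argument.

**Lemma 3.5.** *If $\sum_k(F-F^k)_+^2\le1$ everywhere, then for $u\ge0$,*
$$\Pr(F\ge\mathbb EF+u)\le e^{-u^2/2},\qquad\Pr(F\le\mathbb EF-u)\le e^{1/2-u}.$$

*Proof.* For $t\ge-1$ and $0\le a\le1$ we have $(1-e^{-ta/2})^2\le t^2a^2/2$. Apply (3.9) to $e^{tF/2}$, charging each edge to the endpoint where $F$ is larger. This gives $\operatorname{Ent}(e^{tF})\le\frac{t^2}2\mathbb Ee^{tF}$. Hence $\Lambda(t)=\log\mathbb Ee^{t(F-\mathbb EF)}$ satisfies $(\Lambda(t)/t)'\le1/2$. Integrating from zero, we get $\Lambda(t)\le t^2/2$ for $t\ge-1$. Now use Markov's inequality with $t=u$ and with $t=-1$. □

**Lemma 3.6.** *Let $R:\{0,1\}^N\to[0,\infty)$ and $\chi:\{0,1\}^N\to\mathbb R^n$. Suppose that, wherever $R\ge30$,*
$$\max_j\sum_k(\chi_j^k-\chi_j)^2\le\frac{16}{R^2},\qquad\min_kR^k\ge R-13,\qquad\sum_k(R^k-R)_+^2\le26^2 .$$
*Let $0<\delta\le1/2$ and $K\ge1100\log(1/\delta)$. With probability at least $1-\delta$, either $R(\epsilon)<K$, or*
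$$R(\bar\epsilon)>K/2\quad\text{and}\quad\|\chi(\epsilon)-\chi(\bar\epsilon)\|_\infty\le\frac{240\sqrt{\log(n/\delta)}}K .$$

*Proof.* **Step 1: $R$ is large on most of the cube.** A vertex with $R<30$ has only neighbors with $R<43$. Hence, with $\tilde R=\max\{R,43\}$, Lemma 3.5 applies to $-\tilde R/26$.

If $\mathbb E\tilde R\le7K/8$, then $\Pr(R\ge K)\le e^{1/2-K/208}\le\delta$, and we are done. Otherwise
$$\Pr(R\le3K/4)\le e^{-(K/208)^2/2}\le1/400 .$$
Put $T(\epsilon)=\min\{R(\epsilon),R(\bar\epsilon)\}$ and $W(\epsilon)=\chi(\epsilon)-\chi(\bar\epsilon)$. We have three facts:

- (a) $\Pr(T\le3K/4)\le1/200$.
- (b) If $T<30$, then $T^k<43<K/2$ for all $k$.
- (c) If $T\ge30$, then $\sum_k(T^k-T)_+^2\le26^2$, and $\sum_k(W_j^k-W_j)^2\le64/T^2$ for all $j$.

**Step 2: $\|W\|_\infty$ is small on half of the cube.** Define the cutoff $\psi=\min\{1,(4T/K-2)_+\}$. It can increase along an edge only from a vertex with $30\le T<3K/4$. By (a) and (c),
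$$\tfrac12\,\mathbb E\sum_k(\psi^k-\psi)^2=\mathbb E\sum_k(\psi^k-\psi)_+^2\le\frac1{200}\Big(\frac{104}K\Big)^2\le\frac1{200}.\tag{3.10}$$
Also $\mathbb E\psi^2\ge1/2$. Let $\nu$ be the probability measure with density proportional to $\psi^2$. It is invariant under $\epsilon\mapsto\bar\epsilon$.

Set $L=\sqrt{\log2n}$ and $M=160L/K$. Let $Y_1,\dots,Y_{2n}$ be the functions $\pm W_j$, clipped to $[-M,M]$. Each has a symmetric law under $\nu$. For $t>0$ define
$$\Phi(t)=\max_\pi\ \mathbb E_\nu\log\sum_j\pi_je^{tY_j},$$
where $\pi$ ranges over probability vectors. This optimization is familiar from rate distortion theory and log-optimal portfolios [4]. The function $\Phi$ is finite and convex, hence locally Lipschitz.

Fix a point $t$ where $\Phi$ is differentiable, and a maximizer $\pi$. Put $p_j=\pi_je^{tY_j}/\sum_l\pi_le^{tY_l}$, and restrict the sums below to the support of $\pi$. The optimality conditions give $\mathbb E_\nu p_j=\pi_j$. The expression with $\pi$ held fixed touches $\Phi$ from below at $t$, so it has the same derivative there. Therefore
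$$\mathcal I:=t\Phi'(t)-\Phi(t)=\mathbb E_\nu\sum_jp_j\log(p_j/\pi_j).$$
Using $\mathbb E_\nu p_j=\pi_j$ and expanding the entropies, we find
$$\sum_j\operatorname{Ent}(\psi^2p_j)=\operatorname{Ent}(\psi^2)+\mathcal I\,\mathbb E\psi^2\ge\mathcal I/2 .$$
Apply (3.9) to each $\psi\sqrt{p_j}$ and add. Since $\sqrt p$ is a unit vector,
$$\frac{\mathcal I}2\le\frac12\,\mathbb E\sum_k\Big[(\psi-\psi^k)^2+\psi\psi^k\big\|\sqrt p-\sqrt{p^k}\big\|^2\Big].\tag{3.11}$$

The inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$ gives
$$\big\|\sqrt p-\sqrt{p^k}\big\|^2\le\frac t4\sum_j(p_j-p_j^k)(Y_j-Y_j^k).$$
Factoring $p_j-p_j^k$ as a difference of squares and applying Cauchy–Schwarz, we obtain
$$\big\|\sqrt p-\sqrt{p^k}\big\|^2\le\frac{t^2}8\sum_j(p_j+p_j^k)(Y_j-Y_j^k)^2 .$$
By the symmetry of each edge, the second term of (3.11) contributes at most
$$\frac{t^2}8\,\mathbb E\Big[\psi\sum_jp_j\sum_k(Y_j-Y_j^k)^2\Big]\le\frac{32t^2}{K^2}.$$
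Here we used (c) and the fact that $T>K/2$ wherever $\psi>0$. Together with (3.10), this shows that for almost every $t$,
$$\Big(\frac{\Phi(t)}t\Big)'=\frac{\mathcal I}{t^2}\le\frac1{100t^2}+\frac{64}{K^2}.$$

Jensen's inequality and the symmetry of the $Y_j$ give $\Phi(t)\le t^2M^2/2$. Use this at $t_0=1/(10M)$, and integrate up to $t_1=KL/8>t_0$:
$$\frac{\Phi(t_1)}{t_1}\le\frac M{20}+\frac M{10}+\frac M{20}.$$
Taking $\pi$ uniform in the definition of $\Phi$ yields
$$\mathbb E_\nu\max_jY_j\le\frac{\Phi(t_1)+L^2}{t_1}\le\frac M4 .$$
Since $\max_jY_j=\min\{\|W\|_\infty,M\}$, we get $\nu(\|W\|_\infty\ge M)\le1/4$. On $\{T>3K/4\}$ the measure $\nu$ dominates the uniform one. With (a), this gives
$$\Pr\big(T>3K/4,\ \|W\|_\infty<M\big)\ge1/2.\tag{3.12}$$

**Step 3: raising the probability.** Define
$$F=\min\Big\{K/4,\ \max\big\{0,\ 3K/4-T,\ K(\|W\|_\infty-M)\big\}\Big\}.$$
We check that $\sum_k(F-F^k)_+^2\le26^2$ everywhere.

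- If $T<30$, every neighbor has $F^k=K/4$, by (b).
- If $30\le T\le K/2$, then $(F-F^k)_+\le(T^k-T)_+$, and (c) applies.
- If $T>K/2$, the inner maximum is attained by one of the functions $0$, $3K/4-T$ and $K(\pm W_j-M)$. That function, capped at $K/4$, bounds $F$ from below at each neighbor. By (c), the sum is at most $\max\{26^2,256\}$.

By (3.12), $\Pr(F=0)\ge1/2$. The lower tail in Lemma 3.5 then forces $\mathbb EF\le26(\frac12+\log2)<32$. The upper tail shows that, with probability at least $1-\delta$,
$$F<q:=32+26\sqrt{2\log(1/\delta)}\le K/4 .$$
On this event $T>K/2$, and $\|W\|_\infty\le(160L+q)/K\le240\sqrt{\log(n/\delta)}/K$. □

### 3.4. The Absorption Theorem

**Theorem 3.7.** *Let the old and new problems be exchangeable. Fix numbers*
$$0<\delta\le\tfrac12,\qquad0\le\theta\le\tfrac14,\qquad0<\beta\le\frac{10^{-4}}{\log(1/\delta)},$$
*and put $r=3\theta+2000\,\beta\sqrt{\log(n/\delta)}$. Outside an event of probability at most $\delta$, the following hold for every $\theta$-approximate center $(x,y,s)$ of the old problem with $\lambda(A^{\rm old},x,y)\le\beta$.*

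1. *The new data are regular, and their center satisfies $\|\log(x^{\rm new}/\hat x)\|_\infty\le r$.*
2. *For $\theta'\in(0,1)$ and $k$ given by (3.5), the procedure* Correct$(r,k)$*, applied to the new data from $(x,y,s)$, returns a point of the new $N_2(\theta')$.*

*In particular, one factorization and $\exp(O(\sqrt{\log n}))=n^{o(1)}$ back-solves reach $N_2(1/4)$. If also $\beta=O(1/\sqrt{\log n})$, then $O(\log n)$ back-solves suffice.*

*Proof.* Fix a realization of the components in which the differences do not all vanish. Put $\mathcal D(\epsilon)=\sum_i\mathcal D_i^{\epsilon_i}$. If $\mathcal D(\epsilon)$ is regular, let $R(\epsilon)=1/\lambda$ and $\chi(\epsilon)=\log x$, both evaluated at its center. Here $\lambda>0$ because some difference is nonzero. If it is not regular, set $R(\epsilon)=0$ and $\chi(\epsilon)=0$.

The measure (2.1) ignores the signs of the differences, so Lemma 3.4 supplies the hypotheses of Lemma 3.6. Take $K=1/(8\beta)\ge1250\log(1/\delta)$.

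Call the realization *bad* if the alternative in Lemma 3.6 fails at $\epsilon=0$. Realizations whose differences all vanish are not bad. Interchanging the pairs with $\epsilon_i=1$ produces a bad realization exactly when the alternative fails at $\epsilon$. Hence at most $\delta2^N$ of the $2^N$ interchanged realizations are bad. They all have the same law, so the probability of a bad realization is at most $\delta$.

Now take a realization that is not bad, and a stored point as in the statement. By Lemma 3.3, the old data are regular and $\|\log(x^{\rm old}/\hat x)\|_\infty\le3\theta$, where $x^{\rm old}$ is their center. If all differences vanish, claim 1 follows. Otherwise the same lemma gives $R(0)\ge K$. Then $R(\mathbf 1)>0$, so the new data are regular, and
$$\|\log(x^{\rm new}/x^{\rm old})\|_\infty\le1920\,\beta\sqrt{\log(n/\delta)} .$$
This proves claim 1, and Lemma 3.2 gives claim 2. The final counts follow from (3.5), since $r=O(1+\beta\sqrt{\log n})$. □

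The number $\delta$ bounds the probability that the test $\lambda\le\beta$ is passed and the conclusion fails. It is not a probability conditional on passing the test. A failure can be detected by inspecting the output.

The exceptional event does not depend on the stored point, and the output can be made as well centered as the input when $\theta>0$. The theorem can therefore be applied along a sequence of problems with exchangeable consecutive pairs. The failure probabilities add, but centrality errors do not accumulate. If $A$ is unchanged, the factorization can be computed before the new data arrive.

## 4. Limits of the Bounds

The following examples have $\mu=1$ and $c^{\rm old}=\mathbf 1$. They concern the hypotheses and claim 1 of Theorem 3.7. We do not claim that the number of back-solves is optimal.

**Exchangeability cannot be dropped.** Take variables $x_0,\dots,x_n$ and the single constraint
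$$x_0-\frac1{\sqrt n}\sum_{j=1}^nx_j=1-\sqrt n .$$
The center is $x=s=\mathbf 1$, $y=0$. For $j\ge1$, change $c_j$ to $1+\beta\sigma_j$, where $\sigma_j=\pm1$ and $\beta\le1/2$. Then $\lambda=\beta$, and the new data are regular.

At the new center $s_0=1-y>0$. Hence $x_j=1/(c_j+y/\sqrt n)\ge1/c_j-4/\sqrt n$ for $j\ge1$, and the constraint gives
$$x_0\ge\frac{\beta^2\sqrt n-\beta n^{-1/2}\sum_j\sigma_j}{1-\beta^2}-3 .$$
If all signs are negative, then $x_0\ge\beta\sqrt n-3$. If they are independent and uniform, then $x_0\ge\beta^2\sqrt n-3$ with probability at least $1/2$. For constant $\beta$, claim 1 permits only a factor $n^{o(1)}$. It thus fails even for mean-zero noise added to a fixed problem.

This suggests a rule for a known scenario model with independent components: store the center of a *sampled* scenario, to which Theorem 3.7 applies, in preference to that of the mean problem.

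**The factor $\sqrt{\log n}$ is needed.** Let $A=I$, so that $x=b$. For independent uniform bits $\epsilon_{ji}$, each defining one component, put
$$b_j^{\rm old}=1+\frac\beta{\sqrt l}\sum_{i=1}^l\epsilon_{ji},\qquad b_j^{\rm new}=1+\frac\beta{\sqrt l}\sum_{i=1}^l(1-\epsilon_{ji}).$$
These problems are exchangeable, and $\lambda\le\beta$ at the old center. If $n=2^l$, then with probability at least $1-1/e$ some $j$ has all its bits zero. That coordinate grows by the factor $1+\beta\sqrt{\log_2n}$. So for $\theta=0$, fixed $\delta$ and $\beta\sqrt{\log n}\le1$, the order of $r$ is sharp.

**Short steps cannot give the theorem.** In the same example take $l=1$ and any $n$. Then $\|\log(x^{\rm new}/x^{\rm old})\|=\sqrt n\log(1+\beta)$. A step with $\|\Delta x/x\|\le1/2$ moves $\log x$ by at most one in the Euclidean norm. At least $\sqrt n\log(1+\beta)$ such steps are required.

**A constant radius is the most one can have.** Let $m=n=1$ and $A=1$, and let $(b^{\rm old},b^{\rm new})$ be $(1,0)$ or $(0,1)$ with equal probability. With probability $1/2$, we have $\lambda=1$ at the old center and the new problem has no strictly feasible point.

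## 5. From Small to Large Perturbations

Gondzio and Grothey [7, Section 4] absorb a large perturbation in stages. For Gaussian families we can bound the number of stages, provided the intermediate problems all have the same distribution. The rotation used by Maurey and Pisier [14] to prove Gaussian concentration achieves this.

Let $g\mapsto\mathcal D(g)$ be a known, continuously differentiable map from $\mathbb R^N$ into the regular data. Let $\lambda(g)$ be (2.1) at the center of $\mathcal D(g)$, with $(E_i,f_i,h_i)=\partial_i\mathcal D(g)$. One example is a fixed, bounded, strictly feasible primal region with independent Gaussian costs of standard deviations $\sigma_j$. There $\lambda(g)=\max_j\sigma_j/s_j$.

Let $g,g'$ be independent standard Gaussian vectors, both observed, and put $g_\tau=g\cos\tau+g'\sin\tau$. The old problem is $\mathcal D(g_0)$ and the new one is $\mathcal D(g_\varphi)$, for a fixed $\varphi\in(0,\pi/2]$. They are independent when $\varphi=\pi/2$. Let $k=O(\log n)$ be given by (3.5) with $r=1$ and $\theta'=1/4$.

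> **Advance$(\tau_1,\tau_2)$**
>
> **Input:** a point of $N_2(1/4)$ for $\mathcal D(g_{\tau_1})$.
>
> 1. Run Correct$(1,k)$ for $\mathcal D(g_{\tau_2})$.
> 2. If its output lies in $N_2(1/4)$, return it.
> 3. Otherwise discard it, and call Advance on the two halves of $[\tau_1,\tau_2]$ in order.

**Theorem 5.1.** *In this Gaussian model, suppose $\bar\lambda^2=\mathbb E\lambda(g)^2<\infty$. Started from any point of the old $N_2(1/4)$, the procedure* Advance$(0,\varphi)$ *almost surely returns a point of the new $N_2(1/4)$. The expected number of factorizations is at most*
$$1+64\,\varphi\,\bar\lambda\sqrt{\log2n},$$
*and each is used for $O(\log n)$ back-solves.*

*Proof.* By the implicit function theorem, the $i$th partial derivative of the center is $J^{-1}\rho_i$ in scaled coordinates; compare (3.7). The Jacobian of $\log x(g)$ therefore has norm at most $2\lambda(g)$.

For each $\tau$, the vectors $g_\tau$ and $dg_\tau/d\tau$ are independent standard Gaussians. Given $g_\tau$, each entry of $\frac d{d\tau}\log x(g_\tau)$ is thus a centered Gaussian of variance at most $4\lambda(g_\tau)^2$. Centered Gaussians $Z_j$ of variance at most one satisfy $\mathbb Ee^{Z_j^2/4}\le\sqrt2$, so $\mathbb E\max_jZ_j^2\le4\log2n$ by Jensen's inequality. Consequently the speed $\Sigma(\tau)=\|\frac d{d\tau}\log x(g_\tau)\|_\infty$ obeys
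$$\mathbb E\,\Sigma(\tau)^2\le16\bar\lambda^2\log2n .$$

By (3.4) and Lemma 3.1, every point of $N_2(1/4)$ has $\|\log(x^*/\hat x)\|_\infty<1/2$. By Lemma 3.2, an attempt can therefore fail only on an interval where $\int\Sigma>1/2$.

Put $B=8\varphi\bar\lambda\sqrt{\log2n}$. On a dyadic interval of length $2^{-l}\varphi$, that event has probability at most $B^24^{-l}$, by the Cauchy–Schwarz and Markov inequalities. The expected number of failures is at most
$$\sum_{l\ge0}\min\{2^l,B^22^{-l}\}\le4B .$$
In particular, it is finite almost surely. Each failure creates two further attempts, so the expected number of attempts is at most $1+8B$. □

## 6. Conclusions

For exchangeable problems, the quantity that governs absorption is the spectral measure (2.1), which for separate cost changes is a maximum norm. At a fixed failure probability, the admissible relative change per entry rises from order $1/n$ in the short-step analysis of [7] to a constant. The work is one factorization and $n^{o(1)}$ back-solves, and no centrality is lost. In regular Gaussian families, larger perturbations take an expected $O(1+\bar\lambda\sqrt{\log n})$ factorizations.

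Our constants are far from practical, and we report no computations. We leave open whether polylogarithmically many solves suffice at constant radius for every exchangeable distribution.
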